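# Witnessing Skeletons with Finitely Many Implementations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skeleton of a reactive specification records, for every input history, which outputs are forced and which are open. We call an output open if two implementations disagree on it, and ask whether one finite set of implementations exhibits all open outputs at all histories. We prove that this is decidable for every realizable specification in linear-time temporal logic (LTL). The problem is 3EXPTIME-hard and lies in co-3NEXPTIME. Decidability follows from a general theorem on infinite trees: given two regular tree languages, one can decide whether finitely many trees of the first can be overlaid to form a tree of the second. In particular, it is decidable whether finitely many sets satisfying a given monadic second-order formula cover the infinite binary tree. The proof combines positional determinacy with the dual Ramsey theorem. We also show that the skeleton in our sense is always finite-state, that it can require triply exponentially many states, and that model checking it is 2EXPSPACE-complete.

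## 1 Introduction

A synthesis tool returns one implementation, although the specification usually admits infinitely many. Its user cannot tell which outputs were required and which were the tool's own choice. Finkbeiner and Torfah [5] proposed to display the difference in a *skeleton*, a transition system that marks each output as true, false, or open.

The natural evidence that an output is open is a pair of implementations that disagree on it. A skeleton, however, speaks about infinitely many input histories. We ask when a single finite set of implementations supplies the evidence for all of them, and call such a set a *finite witness*. If one exists, comparing finitely many programs reveals every open output. If none exists, then every finite collection of implementations agrees on some output that the specification leaves open. This includes, for each $n$, the collection of all implementations with at most $n$ states, which is the search space of bounded synthesis [4].

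Consider an arbiter with requests $r_1,r_2$ and grants $g_1,g_2$, specified by
$$\Box(\neg g_1\vee\neg g_2)\wedge\Box(r_1\to\Diamond g_1)\wedge\Box(r_2\to\Diamond g_2).$$
Both grants are open at every history, and two round-robin arbiters in opposite phase form a witness. Now add the requirement $\Diamond\Box\neg r_1\to\Diamond\Box\neg g_1$. The skeleton stays the same, but there is no longer a finite witness. If no request arrives, the members of any finite set eventually all keep $g_1$ false.

The obstacle need not lie on any fixed input sequence. Take one input $r$, two outputs $g,z$, and the formula
$$\Box\Diamond g\;\to\;\Box\Diamond\bigl(g\wedge(z\leftrightarrow r)\bigr).\tag{$*$}$$
Outputs are chosen before the input of the same step, so raising $g$ is a bet that $z$ predicts $r$. An implementation that bets infinitely often must win infinitely often. All outputs are open. Two implementations show this up to any given depth, and two show it along any given input sequence.

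Yet $(*)$ has no finite witness. Given a candidate $t_1,\dots,t_k$, some member bets in every step. Let the environment always contradict the *first* member that bets. The first member that bets infinitely often then wins only finitely often.

This environment neither counts the implementations nor remembers the past. It looks only at the order in which their different moves first occur. Our main argument shows that, once moves are read as transitions of an automaton for the specification, this always suffices. If no finite witness exists, then a single strategy of this kind refutes candidates of every size. There are finitely many such strategies, and each can be checked by a graph search. We obtain the following results.

- Given two parity tree automata, it is decidable whether finitely many trees accepted by the first have an overlay accepted by the second (Theorem 3).
- For realizable LTL formulas, the existence of a finite witness is 3EXPTIME-hard and in co-3NEXPTIME. If one exists, a smallest one can be computed (Theorem 4).
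- The skeleton of a realizable LTL formula has triply exponential size in the worst case. Model checking it is 2EXPSPACE-complete, already for a skeleton with one state (Theorem 2).

Throughout, skeletons are defined over implementations, whereas [5] defines them over satisfying traces. Section 3 explains the difference.

*Related Work.* Finkbeiner and Torfah [5] give an EXPSPACE model checking algorithm and a learning algorithm for trace-based skeletons. Outputs determined by other variables, also on traces, are studied in [1]. Reasoning about all implementations of a formula is the subject of open implication [7].

Closest to the witness problem are the population games of Bertrand et al. [2] and the explorable automata of Hazard, Idir and Kuperberg [8]. Both ask whether some finite number of tokens suffices in a game on an automaton, and we use their lower bounds. There it is enough that *some* token avoids a target or accepts. Here *every* token must also satisfy a parity condition, because each stands for a correct implementation. The abstraction in [2] records which transitions are used and forgets which token uses them, so it does not capture this requirement. Coverage games [9] distribute objectives among a given number of agents.

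Using Ramsey's theorem to make an algorithm depend only on the order of identifiers is familiar from distributed computing [11]. We use the dual Ramsey theorem [6] for a similar purpose.

## 2 Preliminaries

*Trees and Implementations.* For a finite set $\Upsilon$ of directions, a $\Sigma$-tree is a map $t:\Upsilon^*\to\Sigma$. It is *regular* if a finite $\Sigma$-labeled $\Upsilon$-transition system generates it.

For LTL formulas over inputs $I$ and outputs $O$ we take $\Upsilon=2^I$ and call the nodes *histories*. On the input sequence $i_0i_1\ldots$, a $2^O$-tree $t$ has the trace $(t(\epsilon)\cup i_0)(t(i_0)\cup i_1)\ldots$. The tree is an *implementation* of $\varphi$ if all its traces satisfy $\varphi$, and $\varphi$ is *realizable* if it has an implementation. We write $\mathcal U$ and $\mathcal W$ for until and weak until.

*Tree Automata.* A parity tree automaton $\mathcal A=(Q,q_0,\Delta,\Omega)$ has transitions $\Delta\subseteq Q\times\Sigma\times Q^\Upsilon$ and priorities $\Omega:Q\to\{1,\dots,2|Q|\}$. For $\delta=(q,\sigma,f)$ we write $\mathrm{src}(\delta)=q$, $\mathrm{lab}(\delta)=\sigma$ and $\delta\cdot d=f(d)$.

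A run on $t$ assigns a transition $\delta_u$ to each node $u$, such that $\mathrm{src}(\delta_\epsilon)=q_0$, $\mathrm{lab}(\delta_u)=t(u)$ and $\mathrm{src}(\delta_{ud})=\delta_u\cdot d$. It is accepting if on every branch the greatest priority seen infinitely often is even. The size $|\mathcal A|$ is the length of an explicit description.

Formulas of monadic second-order logic (MSO) translate effectively into these automata, and every nonempty automaton accepts a regular tree [13]. A deterministic parity word automaton for an LTL formula $\varphi$ [12] gives a tree automaton $\mathcal A_\varphi$ that accepts exactly the implementations of $\varphi$. It has doubly exponential size and exponentially many priorities.

*Games.* We use the following facts about games on finite graphs [15]. Suppose that one player must satisfy a conjunction of parity conditions, so that the opponent has a Rabin condition. Then the game is determined and can be solved effectively. If the first player wins, she has a finite-memory winning strategy. If the opponent wins, he has a *positional* one.

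*First Occurrences.* Let $[k]=\{1,\dots,k\}$. We regard a word $w\in X^k$ as a map $[k]\to X$. Let $\mathrm{fo}(w)$ be the word obtained by keeping only the first occurrence of each letter. For example, $\mathrm{fo}(bbabca)=bac$. For every map $f$, applied letter by letter,
$$\mathrm{fo}(f(w))=\mathrm{fo}(f(\mathrm{fo}(w))).\tag{1}$$
A map $h:[K]\to[k]$ is *rigid* if $\mathrm{fo}(h)=1\,2\cdots k$. Rigid maps are surjective and closed under composition. For rigid $h$ and $w\in X^k$,
$$\mathrm{fo}(w\circ h)=\mathrm{fo}(w).\tag{2}$$
Rigid maps $[K]\to[j]$ correspond to partitions of $[K]$ into $j$ blocks. In these terms, the finite dual Ramsey theorem reads as follows.

**Theorem 1 (Graham and Rothschild [6]).** *For all positive integers $j\le k$ and $c$ there is a $K$ such that, for every coloring of the rigid maps $[K]\to[j]$ with $c$ colors, some rigid $h:[K]\to[k]$ makes the set $\{\gamma\circ h\mid\gamma:[k]\to[j]\text{ rigid}\}$ monochromatic.*

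## 3 Skeletons and Witnesses

The *overlay* of a nonempty set $F$ of $\Sigma$-trees is the $2^\Sigma$-tree $u\mapsto\{t(u)\mid t\in F\}$. For $\Sigma=2^O$, the overlay determines a three-valued tree $\mathrm{sk}(F)$. At a history $u$, it gives an output $p$ the value $\top$ if $p\in t(u)$ for all $t\in F$, the value $\bot$ if this holds for no $t\in F$, and the value $?$ (*open*) otherwise.

**Definition 1 (Skeleton, Witness).** Let $\varphi$ be realizable. Its *skeleton* $\mathrm{sk}(\varphi)$ is $\mathrm{sk}(F)$ for the set $F$ of all its implementations. A *witness* for $\varphi$ is any nonempty set $F$ of implementations with $\mathrm{sk}(F)=\mathrm{sk}(\varphi)$.

In [5], an output is open if two satisfying *traces* with the same inputs disagree on it. Such traces may depend on inputs that an implementation has not yet seen. For $g\vee(z\leftrightarrow r)$, that definition leaves $g$ open initially, although every implementation must raise it. For $r\to g$, the initial value of $g$ would be $\top$ or $?$ depending on the coming input, so no transition system represents it. Definition 1 avoids both effects.

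**Lemma 1.** *For a realizable LTL formula $\varphi$, one can construct in triply exponential time a transition system that generates $\mathrm{sk}(\varphi)$. The regular implementations of $\varphi$ form a witness.*

*Construction.* Call a state of $\mathcal A_\varphi$ *live* if some tree is accepted from it, and call a transition live if all its successors are live. Solving a parity game finds these in doubly exponential time. The states of the transition system are sets $S$ of live states, starting from $\{q_0\}$. Let $\Delta_S$ be the set of live transitions with source in $S$. The $d$-successor of $S$ is $\{\delta\cdot d\mid\delta\in\Delta_S\}$. The label of $S$ is the three-valued summary of $\{\mathrm{lab}(\delta)\mid\delta\in\Delta_S\}$.

*Proof.* Let $S$ be the set reached on $u$. An accepting run uses only live transitions, so its transition at $u$ belongs to $\Delta_S$. Conversely, each $\delta\in\Delta_S$ ends a sequence of live transitions along $u$. At every successor where this sequence does not continue, attach a regular tree accepted from the corresponding state. The result is a regular implementation with output $\mathrm{lab}(\delta)$ at $u$. ∎

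## 4 Model Checking Skeletons

The subset construction in Lemma 1 cannot be avoided. We show this by simulating doubly exponentially large nondeterministic finite automata (NFAs), in such a way that implementations correspond to ways of resolving nondeterminism online.

A *resolver* of a complete NFA maps words to states. It maps $\epsilon$ to the initial state, and $ua$ to an $a$-successor of the image of $u$. A nonempty set of resolvers *explores* the NFA if every accepted word is mapped to an accepting state by one of them [8].

**Lemma 2.** *Let $x\mapsto\mathcal N_x$ be a map from strings to complete NFAs over $\{0,1\}$, computable in doubly exponential time. From $x$ one can compute in polynomial time a realizable LTL formula $\varphi_x$ with the following properties.*

*(a) All outputs are open everywhere in $\mathrm{sk}(\varphi_x)$ iff $\mathcal N_x$ accepts all nonempty words.*

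*(b) If a transition system with $n$ states generates $\mathrm{sk}(\varphi_x)$, then a deterministic automaton with $n+1$ states recognizes $L(\mathcal N_x)$.*

*(c) A witness of size $k$ yields at most $k$ resolvers that explore $\mathcal N_x$. Conversely, $k$ such resolvers yield a witness of size at most $k+2$.*

*Construction.* Name the states of $\mathcal N_x$ by bit strings of one exponential length, with the initial state named by zeros. We use a one-tape Turing machine $M$ that receives two extra bits in each step, $\mathit{in}$ from the environment and $\mathit{out}$ from the system. On input $x$, it marks off its working space and stores the initial state as $q$. It then repeats the following round.

1. Read a letter $a$ from $\mathit{in}$.
2. Read a string $q'$ and a bit $b$ from $\mathit{out}$. The system thereby *claims* that $(q,a,q')$ is a transition and that, if $b=1$, the state $q'$ is accepting.
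3. Spend one step in the control state $\mathit{mute}$ if $b=0$, and in another control state if $b=1$.
4. Read a bit from $\mathit{in}$. If it is 0, replace $q$ by $q'$. If it is 1, leave the loop and *audit* the claim.

The claim is decidable in time doubly exponential in $|x|$. Hence an alternating machine that always halts decides it in exponential space [3]. An audit simulates this machine, with $\mathit{out}$ resolving existential choices and $\mathit{in}$ resolving universal ones. Afterwards $M$ idles, in the control state $\mathit{fail}$ if the simulation rejected. The system can therefore avoid $\mathit{fail}$ in an audit exactly when its claim is true.

We program the loop with full sweeps of the working space. Outside audits, all rounds then have the same timing and head movements, whatever bits are read.

Choose $N=2^\ell$, with $\ell$ polynomial in $|x|$, larger than the space used by $M$. A trace lists the configurations of $M$ in blocks of $N$ positions, each beginning with a separator. The inputs are $\mathit{in}$ and $\mathit{chk}$. The outputs are $\mathit{out}$, $\mathit{act}$, $g$, address bits $a_1,\dots,a_\ell$, and bits encoding a *symbol*. A symbol is the separator or a tape letter, paired with the control state if the head is there.

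Each step of $M$ uses the values of $\mathit{in}$ and $\mathit{out}$ at the position holding the head. Call the symbol at a position, together with these two bits, its *content*. For $i\ge1$, the correct symbol at position $i+N$ is a fixed function $\mathit{next}$ of the contents at $i-1$, $i$ and $i+1$.

As is usual in lower bounds for LTL synthesis (cf. [14]), the environment may challenge one symbol. Define
$$@\theta=\neg\mathit{chk}\ \mathcal U\,(\mathit{chk}\wedge\theta),\qquad \mathit{same}=\bigwedge_j(a_j\leftrightarrow @a_j),$$
$$\mathit{hit}=\neg\mathit{chk}\wedge\mathit{same}\wedge\bigcirc(\neg\mathit{same}\ \mathcal U\,\mathit{chk}).$$
Let $\psi$ be the conjunction of four requirements:

- the address starts at 0 and is incremented modulo $N$ in every step;
- positions $0,\dots,N$ hold the initial configuration between two separators;
- $\bigl(\bigcirc\mathit{hit}\to\bigwedge_{c_1,c_2,c_3}(c_1\wedge\bigcirc c_2\wedge\bigcirc\bigcirc c_3\to @\,\mathit{next}(c_1,c_2,c_3))\bigr)\ \mathcal W\,\mathit{chk}$, where the $c_i$ range over contents;
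- $(\neg\mathit{fail}\wedge(\mathit{mute}\to\neg g))\ \mathcal W\,\mathit{chk}$.

Each has polynomial size. We set $\varphi_x=(\mathit{act}\wedge\psi)\vee(\neg\mathit{act}\wedge\Box\neg g)$.

*Proof.* Call an implementation *active* if it raises $\mathit{act}$ initially. Suppose that the addresses are correct and that $\mathit{chk}$ first holds at position $i$. Among the positions up to $i$, the formula $\mathit{hit}$ holds exactly at $i-N$, if that position exists. For $i>N$, the third requirement thus says that the symbol at $i$ is computed correctly from the preceding block. If $i\le N$, or if $\mathit{chk}$ never holds, the requirement is vacuous.

The symbol at $i$ is chosen before the input at $i$. By induction on $i$, an active implementation therefore simulates $M$ correctly on all histories without $\mathit{chk}$. All its claims on these histories are true, since otherwise the environment could force $\mathit{fail}$.

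Call a history a *checkpoint for* $u\in\{0,1\}^+$ if it contains no $\mathit{chk}$, starts no audit, supplies the letters $u$, and leads to the position holding the head in step 3 of round $|u|$. Because the timing is fixed, this depends only on the inputs. An implementation that raises $g$ at such a checkpoint is active and has claimed $b=1$. Its claims then form an accepting run on $u$.

Conversely, each resolver gives an active implementation. It simulates $M$, claims the states chosen by the resolver, sets $b=1$ exactly for accepting states, and wins all audits. It raises $g$ everywhere except at checkpoints with $b=0$.

We also use two inactive implementations. One keeps all outputs false. The other keeps them all true, except for $g$ and the initial value of $\mathit{act}$. Together with any implementation obtained from a resolver, these show that everything is open except possibly $g$ at checkpoints. Every finite run extends to a resolver. So at a checkpoint for $u$, the output $g$ is open if $u\in L(\mathcal N_x)$ and false otherwise. This proves (a) and the second half of (c).

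Let $v(u)$ be the checkpoint for $u$ in which all unused input bits are 0. There are fixed words $z_0,z_1$ with $v(ua)=v(u)z_a$. A transition system for the skeleton, read along these words and given a fresh initial state, is thus a deterministic automaton for $L(\mathcal N_x)$. This proves (b).

Finally, the states that an active implementation claims along the histories $v(u)$ define a resolver. For each accepted $u\ne\epsilon$, some member of a witness raises $g$ at $v(u)$. The resolvers of its active members therefore explore $\mathcal N_x$. ∎

**Theorem 2.** *Checking whether a transition system generates the skeleton of a realizable LTL formula is 2EXPSPACE-complete. Hardness holds for the one-state system in which all outputs are open. Moreover, there are realizable formulas of length polynomial in $n$ whose skeletons require at least $2^{2^{2^n}}$ states.*

*Proof.* A state of the system in Lemma 1 occupies doubly exponential space. We guess, letter by letter, a history on which that system and the given one have different labels. The upper bound follows by Savitch's theorem.

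Whether an NFA over $\{0,1\}$ accepts all nonempty words is PSPACE-complete [10]. Padding the inputs of a 2EXPSPACE problem to doubly exponential length puts it in PSPACE. Composing the padding with a polynomial reduction gives a map $x\mapsto\mathcal N_x$ to which Lemma 2(a) applies.

For the size bound, apply Lemma 2(b) to the NFA that tests whether the $j$-th letter from the end is 1, with $j=2^{2^n}+1$. Every equivalent deterministic automaton has at least $2^j$ states. ∎

## 5 Synthesis of Witnesses

We solve a more general problem. Fix a parity automaton $\mathcal A=(Q,q_0,\Delta,\Omega)$ on $\Sigma$-trees and a parity automaton $\mathcal B$ on $2^\Sigma$-trees, with the same directions $\Upsilon$. Write $\Delta_{\mathcal B}$ for the transitions of $\mathcal B$. A *solution of size* $k\ge1$ consists of trees $t_1,\dots,t_k\in L(\mathcal A)$, not necessarily distinct, whose overlay lies in $L(\mathcal B)$.

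For each fixed $k$, finding a solution amounts to solving a finite game. What we need is a finite certificate that no $k$ works.

### 5.1 Overlay Games

The game $G_k$ is played by Builder and Pathfinder. It uses one token on $\mathcal B$ and $k$ numbered tokens on $\mathcal A$, all starting in the initial states. A round has two moves.

1. Builder chooses $\beta\in\Delta_{\mathcal B}$ and a word $w=\delta_1\cdots\delta_k\in\Delta^k$. Each transition must start in the state of its token, and $\mathrm{lab}(\beta)=\{\mathrm{lab}(\delta_1),\dots,\mathrm{lab}(\delta_k)\}$ must hold.
2. In position $(\beta,w)$, Pathfinder chooses $d\in\Upsilon$. The tokens move to $\beta\cdot d,\ \delta_1\cdot d,\dots,\delta_k\cdot d$.

Builder loses if she cannot move. She wins an infinite play if all $k+1$ tokens satisfy their parity conditions.

**Lemma 3.** *Builder wins $G_k$ iff there is a solution of size $k$. In that case, a solution of size $k$ consisting of regular trees can be computed.*

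*Proof.* A winning strategy of Builder assigns a move to every sequence of directions. Its components are $k$ accepting runs of $\mathcal A$ and an accepting run of $\mathcal B$ on the overlay of their trees. Conversely, such runs define a winning strategy. A finite-memory winning strategy gives regular trees. ∎

We will repeatedly *duplicate* tokens. Let $h:[K]\to[k]$ be rigid, and take a finite or infinite play of $G_k$. Letting token $i$ copy token $h(i)$ replaces each move $w$ by $w\circ h$. Since $h$ is surjective, the sets of labels are unchanged, and we obtain a play of $G_K$. If the original play is infinite and won by Builder, so is the new one.

### 5.2 Order Strategies

**Definition 2 (Order Strategy).** An *order strategy* $\alpha$ maps each pair of a transition of $\mathcal B$ and a repetition-free word over $\Delta$ to a direction. In any game $G_k$, Pathfinder follows $\alpha$ by answering $(\beta,w)$ with $\alpha(\beta,\mathrm{fo}(w))$.

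There are finitely many order strategies, and their definition does not mention $k$. By (2), duplication preserves consistency with an order strategy.

**Lemma 4.** *Let $X$ and $C$ be finite sets and let $k\ge|X|$. There is a $K$ such that for every $\chi:X^K\to C$ there is a rigid $h:[K]\to[k]$ for which $\chi(w\circ h)$, for $w\in X^k$, depends only on $\mathrm{fo}(w)$.*

*Proof.* Call a coloring of words *$j$-homogeneous* if, on words with exactly $j$ distinct letters, it depends only on $\mathrm{fo}$. A word in $X^K$ with $j$ distinct letters has a unique factorization $s\circ\gamma$, where $s\in X^j$ is repetition-free and $\gamma:[K]\to[j]$ is rigid. The word $s$ is its list of first occurrences.

Color $\gamma$ by the function $s\mapsto\chi(s\circ\gamma)$. The number of possible colors is independent of $K$. By Theorem 1, for each $k'\ge j$ we can choose $K$ so that, for every $\chi$, some rigid $h:[K]\to[k']$ makes $w\mapsto\chi(w\circ h)$ $j$-homogeneous.

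By (2), composing with a further rigid map preserves $j$-homogeneity. We apply the step for $j=1,\dots,|X|$ in turn, choosing the intermediate lengths backwards from $k$, and compose the resulting maps. ∎

**Lemma 5.** *There is no solution of any size iff some order strategy wins all the games $G_k$.*

*Proof.* If an order strategy wins all the games, there is no solution by Lemma 3.

Suppose there is no solution. By Lemma 3 and determinacy, Pathfinder wins every $G_K$. His objective is a Rabin condition, so he has a positional winning strategy. Extend it arbitrarily to a total map $\pi_K:\Delta_{\mathcal B}\times\Delta^K\to\Upsilon$.

Fix $k\ge|\Delta|$. Take $K$ from Lemma 4 with $X=\Delta$ and $C=\Upsilon^{\Delta_{\mathcal B}}$, and color $v\in\Delta^K$ by the function $\beta\mapsto\pi_K(\beta,v)$. We obtain a rigid $h:[K]\to[k]$ and an order strategy $\alpha$ with
$$\pi_K(\beta,w\circ h)=\alpha(\beta,\mathrm{fo}(w))\qquad\text{for all }\beta\in\Delta_{\mathcal B},\ w\in\Delta^k.$$
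Duplication along $h$ turns plays of $G_k$ consistent with $\alpha$ into plays of $G_K$ consistent with $\pi_K$. Builder wins none of the latter, so $\alpha$ wins $G_k$.

Let $W_k$ be the set of order strategies that win $G_k$. We have shown that $W_k\ne\emptyset$ for all large $k$. Duplicating the last token shows that $W_{k+1}\subseteq W_k$. A decreasing sequence of nonempty finite sets has a nonempty intersection. ∎

### 5.3 Checking an Order Strategy

It remains to decide whether a given order strategy wins for every number of tokens. The next lemma lets us add tokens during a play without changing any order that Pathfinder has already seen.

**Lemma 6.** *Let $f:Y\to X$ and $w\in X^k$. Let $E$ be a repetition-free word over $Y$ with $\mathrm{fo}(f(E))=\mathrm{fo}(w)$. Then there are a rigid $h:[k']\to[k]$ and a word $e\in Y^{k'}$ with $f(e)=w\circ h$ and $\mathrm{fo}(e)=E$.*

*Proof.* Write $\mathrm{fo}(w)=x_1\cdots x_n$. Cut $E$ into blocks $E_1\cdots E_n$, starting a new block at each letter whose image under $f$ has not occurred before. The first letter of $E_j$ has image $x_j$, and its other letters have images in $\{x_1,\dots,x_j\}$.

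Form $e$ from $w$ by replacing the first occurrence of $x_j$ with $E_j$, and each later occurrence with the first letter of $E_j$. Then $\mathrm{fo}(e)=E$.

Consider the part of $e$ that replaces position $i$ of $w$. Let $h$ send its first position to $i$. Let $h$ send any other position, holding a letter $y$, to the first occurrence of $f(y)$ in $w$. That occurrence is at most $i$. Hence $h$ is rigid, and $f(e)=w\circ h$. ∎

**Lemma 7.** *Whether a given order strategy $\alpha$ wins all the games $G_k$ is decidable in time $2^{\mathrm{poly}(|\mathcal A|)}\cdot\mathrm{poly}(|\mathcal B|)$.*

*Construction.* We search for a segment of play in which every token returns to its own state and sees an even greatest priority. A *record* of either automaton is a triple $(p,c,q)$. It stores a token's state $p$ at the start of the segment, the greatest priority $c$ seen since, and its current state $q$. For a transition $\delta$ with source $q$, let
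$$\mathrm{upd}((p,c,q),\delta,d)=(p,\max(c,\Omega(q)),\delta\cdot d),\qquad \mathrm{reset}(p,c,q)=(q,1,q),$$
using the priorities of the respective automaton. A record is *closed* if $p=q$ and $c$ is even.

We define a graph $H_\alpha$. Its vertices are pairs $(y,R)$, where $y$ is a record of $\mathcal B$ and $R$ is a nonempty repetition-free word of records of $\mathcal A$. The initial vertex consists of the records $(q,1,q)$ for the two initial states. There are two kinds of edges.

- A *reset edge* leads from $(y,R)$ to $(\mathrm{reset}(y),\mathrm{fo}(\mathrm{reset}(R)))$.
- A *move edge* is given by a transition $\beta$ from the current state of $y$ and a repetition-free word $E=(x_1,\delta_1)\cdots(x_n,\delta_n)$. Each $x_i$ is a record of $\mathcal A$, and $\delta_i$ is a transition from its current state. We require
$$\mathrm{fo}(x_1\cdots x_n)=R,\qquad\mathrm{lab}(\beta)=\{\mathrm{lab}(\delta_1),\dots,\mathrm{lab}(\delta_n)\}.$$
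With $d=\alpha(\beta,\mathrm{fo}(\delta_1\cdots\delta_n))$, the edge leads to
$$\bigl(\mathrm{upd}(y,\beta,d),\ \mathrm{fo}(\mathrm{upd}(x_1,\delta_1,d)\cdots\mathrm{upd}(x_n,\delta_n,d))\bigr).$$

A vertex is a *goal* if all its records are closed.

*Proof.* The words $R$ and $E$ are repetition-free over alphabets of size polynomial in $|\mathcal A|$. So $H_\alpha$ can be built and searched within the stated time. We show that a goal is reachable iff, for some $k$, Builder wins a play of $G_k$ consistent with $\alpha$.

Take such a play. Choose times $i<j$ at which Builder is in the same position, such that her positions at times $i,\dots,j-1$ are exactly those that occur infinitely often. On this segment, every token returns to its state and sees an even greatest priority.

Maintain a record for every token, and reset all records at time $i$. In each round, let $R$ be the first-occurrence list of the $k$ records, and let $E$ be that of the $k$ pairs of a record and its chosen transition. By (1), these lists describe a path in $H_\alpha$. It reaches a goal at time $j$.

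For the converse, we prove the following by induction on a path from the initial vertex to $(y,R)$. There are a number $k$ and a finite play of $G_k$ consistent with $\alpha$, with one round per move edge. If its records are reset where the path has reset edges, then it ends with the record $y$ on $\mathcal B$ and a word $w$ of records on $\mathcal A$ such that $\mathrm{fo}(w)=R$.

For the empty path, take $k=1$. Reset edges preserve the statement by (1).

For a move edge given by $\beta$ and $E$, apply Lemma 6 to $w$ and $E$, with $f$ the projection to records. Duplicate the *entire play so far* along the resulting map $h$. By (2), the new play is still consistent with $\alpha$. Its final records are $w\circ h=f(e)$. Let Builder now play $\beta$ and the transitions listed in $e$. Since $\mathrm{fo}(e)=E$, this move is legal. By (1), the strategy $\alpha$ answers with the direction $d$ of the edge, and the updated records have the required first-occurrence list. This completes the induction.

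If the path ends in a goal, consider the part of the play after the last reset, or the whole play if there is no reset. It is nonempty, because a fresh record has the odd priority 1. Every token returns to its state and sees an even greatest priority. As $\alpha$ is positional, Builder can repeat this part forever, and she wins the resulting play. ∎

Combining Lemma 3 (solutions are winning strategies), Lemma 5 (one order strategy refutes all sizes) and Lemma 7 (order strategies can be checked), we obtain the main theorem.

**Theorem 3.** *Given parity tree automata $\mathcal A$ over $\Sigma$ and $\mathcal B$ over $2^\Sigma$, it is decidable whether some finite nonempty subset of $L(\mathcal A)$ has its overlay in $L(\mathcal B)$. Negative instances are recognized in nondeterministic time $2^{\mathrm{poly}(|\mathcal A|)}\cdot\mathrm{poly}(|\mathcal B|)$. For positive instances, one can compute such a subset of least cardinality that consists of regular trees.*

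*Proof.* Guess an order strategy, whose table fits within the time bound, and check it by Lemma 7. By Lemma 5, some guess succeeds exactly on the negative instances. On a positive instance, solve $G_1,G_2,\dots$ until Builder wins, and apply Lemma 3. ∎

**Corollary 1.** *Given an MSO formula $\theta(X)$, it is decidable whether the infinite binary tree is a union of finitely many sets that satisfy $\theta$.*

*Proof.* Let $\mathcal A$ accept the characteristic functions of the sets satisfying $\theta$, and let $\mathcal B$ check that every label contains 1. ∎

For example, if $\theta(X)$ says that $X$ contains no edge of an MSO-definable hypergraph on the tree, the corollary decides whether that hypergraph has finite chromatic number.

### 5.4 Witnesses for LTL

**Theorem 4.** *Whether a realizable LTL formula has a finite witness is 3EXPTIME-hard and in co-3NEXPTIME. A finite witness exists iff, for some $n$, the implementations with at most $n$ states form a witness. In that case, one can compute a witness of least cardinality that consists of finite-state implementations.*

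*Proof.* Take $\mathcal A=\mathcal A_\varphi$. Let $\mathcal B$ run the transition system of Lemma 1 and check, at each node, that the three-valued summary of the label agrees with the skeleton. The solutions are exactly the finite witnesses. Since $|\mathcal A|$ is doubly and $|\mathcal B|$ triply exponential, Theorem 3 gives the upper bound and the construction.

If a finite witness exists, then one with finite-state members exists, and we can take $n$ to be the size of its largest member. Conversely, there are only finitely many implementations with at most $n$ states.

For hardness, we use that it is EXPTIME-complete whether finitely many resolvers explore a given NFA [8]. We may assume a binary alphabet. To see this, encode letters by blocks of equal length, reading surplus blocks as some fixed letter. The new NFA buffers each block deterministically in nonaccepting states and takes the original transition on the last bit. This preserves the number of resolvers needed.

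Padding the inputs of a 3EXPTIME problem to doubly exponential length puts it in EXPTIME. We thus obtain a map $x\mapsto\mathcal N_x$ computable in doubly exponential time, and Lemma 2(c) completes the reduction. ∎

*Remark 1.* The automaton $\mathcal B$ can be built from any three-valued transition system. So one can also decide whether a given skeleton, such as a trace-based one from [5], equals $\mathrm{sk}(F)$ for a finite set $F$ of implementations.

## 6 Conclusion

We have shown that, for realizable LTL specifications, it is decidable whether finitely many implementations exhibit every open output. If they do, the procedure produces them. If they do not, it produces one environment strategy that refutes every finite candidate and depends only on the order in which the candidates' moves first occur. The argument applies to all regular tree languages.

Two questions remain. We have not closed the gap between 3EXPTIME and co-3NEXPTIME in Theorem 4. Also, the dual Ramsey theorem enters only the correctness proof of the decision procedure, but it is our only source of an upper bound on the size of a smallest witness. We do not know whether that size is always elementary in the length of the formula.
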